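\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ud}{ud}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Undominated sets for convex preference relations: Existence and size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous preference relation on $\R^n$ with convex \emph{strict} upper contour sets has a maximal element in every non-empty compact convex set. We ask what remains of this theorem when the \emph{weak} upper contour sets are convex instead. We show that there are always $n+1$ alternatives such that no single alternative is strictly better than all of them, and that the number $n+1$ is optimal in every dimension. Our main result is that completeness, which restores the existence of a maximal element on the line, is of little help in high dimension: there are complete, continuous and convex relations for which at least $cn/\log^2 n$ alternatives are required, where $c>0$ is an absolute constant. The proof compresses a bidding game into few coordinates by means of a random labelling.
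\end{abstract}

\section{Introduction}

Convexity is the usual substitute for transitivity in the theory of consumer choice. Since the work of Sonnenschein~\cite{Sonnenschein}, it has been known that a continuous preference relation with convex strict upper contour sets has a maximal element in each non-empty compact convex set, see also~\cite{Bergstrom,Browder}. Variational proofs of results of this kind were given by Donato and Villanacci~\cite{DV} and by Bueno, Cotrina and Garc\'ia~\cite{BCG}.

The latter authors distinguish two notions. A relation is \emph{convex} if its weak upper contour sets are convex, and \emph{convex$^s$} if the strict ones are. They show that these notions agree for complete and transitive relations, and that in general neither implies the other. Their existence result \cite[Theorem~3.12]{BCG} concerns the second notion only. It is therefore natural to ask what the first one guarantees. A maximal element is too much to expect, so we look for a small \emph{undominated set}, that is, a set of alternatives having no common strict improvement. In the language of \cite[Definition~2.1]{BCG}, we ask for which $k$ the strict part of a convex relation can have the $k$-FIP.

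Replacing a missing winner by a small set is a familiar idea in other settings. Erd\H{o}s~\cite{Erdos} proved that the set may have to be arbitrarily large for finite tournaments. Upper bounds for majority tournaments, and for tournaments defined by comparing coordinates, were found by Alon \emph{et al.}~\cite{ABKKW} and by P\'alv\"olgyi and Gy\'arf\'as~\cite{PG}. A related notion for elections was introduced by Elkind \emph{et al.}~\cite{ELS} and studied by Charikar \emph{et al.}~\cite{CLRVW}, from whom we borrow the word ``undominated''. We know of no earlier study of the question for convex relations. Remark~\ref{rem:compare} describes what the existing methods give.

Here we determine how the size of the smallest undominated set depends on the dimension. For continuous convex relations on $\R^n$ the worst case is exactly $n+1$. For those which are also complete it lies between $cn/\log^2n$ and $n+1$, so it equals $n^{1-o(1)}$. The upper bound is a short application of Helly's theorem. The main difficulty is the lower bound under completeness, because this axiom ties the upper contour set of each point to those of all the others. We do not remove the remaining factor $\log^2 n$.

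Section~\ref{sec:prelim} fixes the terminology. In Section~\ref{sec:general} we treat arbitrary convex relations, and we use the normal cone to locate the obstruction to the existence of maximal elements. Complete relations are the subject of Section~\ref{sec:complete}.

\section{Preliminaries}\label{sec:prelim}

We follow the terminology of~\cite{BCG}. Let $\succeq$ be a binary relation on $\R^n$. We write $x\succ y$ when $x\succeq y$ holds and $y\succeq x$ does not, and we put
\[
U(x):=\{y\::\:y\succeq x\},\quad U^s(x):=\{y\::\:y\succ x\},\quad L^s(x):=\{y\::\:x\succ y\}.
\]
The relation $\succeq$ is called:
\begin{itemize}
\item \emph{complete}, if $x\succeq y$ or $y\succeq x$ for all $x,y\in\R^n$, the case $x=y$ included;
\item \emph{convex} (resp. \emph{convex$^s$}), if every set $U(x)$ (resp. $U^s(x)$) is convex;
\item \emph{upper} (resp. \emph{lower}) \emph{semicontinuous}, if every set $L^s(x)$ (resp. $U^s(x)$) is open;
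\item \emph{continuous}, if it has both semicontinuity properties.
\end{itemize}
Let $X\subset\R^n$ be non-empty. A point $x\in X$ is a \emph{maximal element} of $X$ if $U^s(x)\cap X=\emptyset$. The relation has the \emph{$k$-FIP on $X$} if $U(x_1)\cap\dots\cap U(x_k)\cap X\neq\emptyset$ for all $x_1,\dots,x_k\in X$.

\begin{definition}
A non-empty finite set $Q\subset X$ is \emph{undominated} in $X$ if there is no $y\in X$ with $y\succ q$ for all $q\in Q$. We denote by $\ud_\succeq(X)$ the least cardinality of such a set, with $\ud_\succeq(X)=+\infty$ if there is none.
\end{definition}

\begin{remark}
\begin{enumerate}
\item We have $\ud_\succeq(X)=1$ if, and only if, $X$ has a maximal element.
\item We have $\ud_\succeq(X)>k$ if, and only if, the strict relation $\succ$ has the $k$-FIP on $X$.
\item If $\succeq$ is complete, then $Q$ is undominated if, and only if, for each $y\in X$ some $q\in Q$ satisfies $q\succeq y$. Thus $Q$ is a shortlist which offers something at least as good as any given alternative.
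\end{enumerate}
\end{remark}

We define $\alpha(n)$ as the supremum of $\ud_\succeq(X)$ over all continuous convex relations on $\R^n$ and all non-empty compact convex sets $X\subset\R^n$. The same supremum, restricted to complete relations, is denoted by $\beta(n)$. Clearly $1\leq\beta(n)\leq\alpha(n)$. With convex$^s$ in place of convex, both numbers would be $1$, by \cite[Theorem~3.12]{BCG}.

We will use Helly's theorem in the following form, see~\cite{DGK}.

\begin{theorem}\label{thm:helly}
Consider a family of convex subsets of $\R^n$ which is finite or consists of compact sets. If every subfamily with at most $n+1$ members has a common point, then so does the whole family.
\end{theorem}

Finally, $[m]:=\{1,\dots,m\}$, the vectors of the canonical basis are $e_1,e_2,\dots$, and $\Delta_m:=\{x\in\R^m_+\::\:\sum_ix_i=1\}$. We write $|A|$ for the cardinality of $A$ and $d(x,A)$ for the Euclidean distance from $x$ to $A$. Logarithms are natural.

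\section{Undominated Sets for Convex Relations}\label{sec:general}

This section has three parts. We first bound $\alpha(n)$ from above, and then show that the bound is attained. Lastly, we explain where the variational argument of~\cite{BCG} breaks down for convex relations.

\subsection{Existence Results}

\begin{lemma}\label{lem:fip}
Let $X\subset\R^n$ be non-empty, compact and convex, and let $\succeq$ be convex and upper semicontinuous. If $\succeq$ has the $(n+1)$-FIP on $X$, then $X$ has a maximal element.
\end{lemma}
\begin{proof}
Suppose that there is no maximal element. Then the open sets $L^s(y)$, $y\in X$, cover $X$, so $X\subset L^s(y_1)\cup\dots\cup L^s(y_p)$ for some $y_1,\dots,y_p\in X$. By Theorem~\ref{thm:helly}, the convex sets $U(y_i)\cap X$ have a common point $x$. Thus $x\succeq y_i$ for all $i$, while $y_i\succ x$ for some $i$, a contradiction.
\end{proof}

\begin{proposition}\label{pro:upper}
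Let $X\subset\R^n$ be non-empty, compact and convex. If $\succeq$ is convex and upper semicontinuous, then $\ud_\succeq(X)\leq n+1$.
\end{proposition}
\begin{proof}
If $\ud_\succeq(X)>n+1$, then $\succ$ has the $(n+1)$-FIP on $X$, and hence so does $\succeq$. Lemma~\ref{lem:fip} now gives $\ud_\succeq(X)=1$, a contradiction.
\end{proof}

A complete relation has the $2$-FIP on every set. Lemma~\ref{lem:fip} therefore also settles the complete case on the line.

\begin{corollary}\label{cor:line}
We have $\beta(1)=1$.
\end{corollary}

\subsection{On the Optimality of the Bound}

To reach the value $n+1$, we take as upper contour sets thin neighbourhoods of hyperplanes in general position. The hyperplane assigned to a point will vary very quickly with that point.

\begin{theorem}\label{thm:alpha}
We have $\alpha(n)=n+1$ for all $n\geq1$.
\end{theorem}
\begin{proof}
In view of Proposition~\ref{pro:upper}, it is enough to give an example with $\ud_\succeq(X)>n$. Associate to $x\in\R^n$ the polynomial
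\[
P_x(t):=t^n+x_nt^{n-1}+\dots+x_2t+x_1.
\]
If all the roots of $P_x$ lie in $[0,1]$, then $\|x\|\leq\sum_i|x_i|\leq2^n-1$. Let $X$ be the closed ball with centre $0$ and radius $2^n$, and put $R:=2^n+1$. The function
\[
(q^1,\dots,q^n)\longmapsto\max_{s\in[0,1]}\ \min_{i\in[n]}|P_{q^i}(s)|
\]
is continuous and positive on the compact set $X^n$. Let $\gamma>0$ be its minimum, and fix $\varepsilon\in\,]0,1]$ with $\varepsilon R<\gamma$. Define
\[
\tau(y):=\sin^2(\pi y_1/\varepsilon)\quad\text{and}\quad g(x,y):=\varepsilon^2\big(R^2-\|x\|^2\big)-P_x(\tau(y))^2.
\]
The function $g$ is continuous. It is strictly concave in $x$, because $P_x(t)$ is affine in $x$. Consider the relation on $\R^n$ given by
\[
x\succeq y\ \text{ if, and only if, }\ g(x,y)>0\ \text{ or }\ \big(g(x,y)=0\text{ and }g(y,x)\geq0\big).
\]
If $x\neq x'$ belong to $U(y)$, then $g(\cdot,y)$ is non-negative at both points, and hence positive on the open segment joining them. So $\succeq$ is convex. Next, $g(x,y)=0$ and $g(y,x)\geq0$ together imply $y\succeq x$. When $g(x,y)>0$, we have $y\succeq x$ exactly if $g(y,x)\geq0$. It follows that
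\begin{equation}\label{eq:strict}
x\succ y\ \text{ if, and only if, }\ g(x,y)>0>g(y,x).
\end{equation}
In particular, $\succeq$ is continuous.

Now take any $q^1,\dots,q^n\in X$, and choose $s\in[0,1]$ with $|P_{q^i}(s)|\geq\gamma$ for all $i$. Let $\bar x$ be the point such that $P_{\bar x}(t)=\prod_{i=1}^n(t-\tau(q^i))$. There is $\lambda\in[0,\varepsilon]$ for which $x:=\bar x+\lambda e_1$ satisfies $\tau(x)=s$. Then $x\in X$ and $P_x(\tau(q^i))=\lambda$ for all $i$. Since $R^2-\|x\|^2>1$, we obtain
\[
g(x,q^i)>\varepsilon^2-\lambda^2\geq0\quad\text{and}\quad g(q^i,x)\leq\varepsilon^2R^2-\gamma^2<0.
\]
By~\eqref{eq:strict}, $x\succ q^i$ for all $i$. Hence no set with at most $n$ elements is undominated.
\end{proof}

\subsection{The Role of the Normal Cone}

The variational approach of~\cite{BCG} is built on the correspondences
\[
N(x):=\{x^*\in\R^n\::\:\langle x^*,y-x\rangle\leq0,\ \forall\,y\in U^s(x)\}
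\]
and $T(x):=\conv\{x^*\in N(x)\::\:\|x^*\|=1\}$. Convexity$^s$ is used there only to ensure that $N(x)\neq\{0\}$. For a convex relation this can fail in just one way. We call $x$ a \emph{point of local indifference} if it has a neighbourhood $W$ such that $y\succeq y'$ for all $y,y'\in W$.

\begin{proposition}\label{pro:normal}
Let $\succeq$ be a continuous convex relation on $\R^n$.
\begin{enumerate}
\item If $N(x)=\{0\}$, then $x$ is a point of local indifference.
\item A non-empty compact convex set $X$ which contains no point of local indifference has a maximal element.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item By the separation theorem, $x\in\inte\conv U^s(x)$. Hence $x\in\inte\conv A$ for some finite set $A\subset U^s(x)$. The set $W:=\inte\conv A\cap\bigcap_{a\in A}L^s(a)$ is an open neighbourhood of $x$. For $y'\in W$, the convex set $U(y')$ contains $A$, and therefore contains $W$.
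\item By item~\emph{1}, the compact convex set $T(x)$ is non-empty for each $x\in X$. Upper semicontinuity of $\succeq$ makes $T$ upper hemicontinuous \cite[Proposition~3.9]{BCG}. Under these conditions the Stampacchia variational inequality has a solution \cite[Theorem~9.9]{Aubin}: there are $\hat x\in X$ and $\hat x^*\in T(\hat x)$ with $\langle\hat x^*,y-\hat x\rangle\geq0$ for all $y\in X$. For a lower semicontinuous relation, every such $\hat x$ is a maximal element \cite[Proposition~3.11]{BCG}. \qedhere
\end{enumerate}
\end{proof}

Item~\emph{2} is close to the classical existence theorem under the hypothesis $x\notin\conv U^s(x)$, see~\cite{Bergstrom}. We record it because it shows that the regions of indifference in our examples cannot be avoided.

\section{Undominated Sets for Complete Relations}\label{sec:complete}

We now turn to $\beta(n)$. The first subsection reduces the lower bound to a problem about families of convex sets. The second introduces the family that we use and proves three estimates for it. These are combined in the third.

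\subsection{Marked Families of Convex Sets}

\begin{definition}
Let $X\subset\R^n$ be non-empty, compact and convex. A \emph{marked family} in $X$ is a non-empty family $(p_v,C_v)_{v\in V}$ of points $p_v\in X$ and closed convex sets $C_v\subset X$ such that
\begin{equation}\label{eq:marked}
p_v\in C_w\ \text{ or }\ p_w\in C_v,\quad\text{for all }v,w\in V.
\end{equation}
In particular, $p_v\in C_v$. Given $k\geq1$, the family is \emph{$k$-evasive} if every set of at most $k$ points is disjoint from some $C_v$.
\end{definition}

\begin{lemma}\label{lem:transfer}
If $X\subset\R^n$ carries a $k$-evasive marked family, then there is a complete, continuous and convex relation on $\R^n$, with closed graph, such that $\ud_\succeq(X)>k$.
\end{lemma}
\begin{proof}
The sets $\{(q^1,\dots,q^k)\::\:\min_id(q^i,C_v)>\varepsilon\}$, with $v\in V$ and $\varepsilon>0$, form an open cover of $X^k$. So there are a finite set $V_0\subset V$ and $\varepsilon>0$ such that any $k$ points of $X$ lie together outside one of the closed convex sets
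\[
D_v:=\{x\in\R^n\::\:d(x,C_v)\leq\varepsilon\},\qquad v\in V_0.
\]
The sets $C_v$ are non-empty and have no common point. Thus $X$ is not a singleton and, being convex, it has no isolated points. We can therefore choose pairwise disjoint open balls $B_v$, $v\in V_0$, with centres in $X$, such that every point of $B_v$ is within distance $\varepsilon$ of $p_v$. Consider the open set
\[
G:=\bigcup_{v\in V_0}B_v\times(\R^n\setminus D_v).
\]
It cannot contain both $(y,x)$ and $(x,y)$. Indeed, we would then have $y\in B_v\setminus D_w$ and $x\in B_w\setminus D_v$ for some $v,w\in V_0$. This gives $p_v\notin C_w$ and $p_w\notin C_v$, contrary to~\eqref{eq:marked}.

Define $x\succeq y$ if, and only if, $(y,x)\notin G$. By the previous paragraph, $\succeq$ is complete, and $y\succ x$ holds exactly when $(y,x)\in G$. Hence $\succeq$ is continuous and has closed graph. It is convex, since $U(y)=D_v$ for $y\in B_v$, and $U(y)=\R^n$ when $y$ lies in none of the balls. Finally, if $q^1,\dots,q^k\notin D_v$, then the centre of $B_v$ is a point of $X$ strictly better than every $q^i$.
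\end{proof}

\begin{example}\label{ex:triangle}
Let $X\subset\R^2$ be a triangle with vertices $p_0,p_1,p_2$, and let $C_i$ be the side $[p_i,p_{i+1}]$, with indices modulo $3$. This is a $1$-evasive marked family. Consequently $\beta(2)\geq2$, and Corollary~\ref{cor:line} does not extend to the plane. Cycles of three points are used in a similar way to distinguish quasimonotone operators from the properly quasimonotone operators of Daniilidis and Hadjisavvas~\cite{DH}.
\end{example}

\subsection{A Compressed Bidding Game}

Our family comes from a game in the spirit of Colonel Blotto. A player occupies one of $m$ sites and divides a unit budget into bids on all the sites. When two players meet, the higher bid on the opponent's site wins. Recording the bids separately for each occupied site would take $m^2$ coordinates. We shall add up many bids in the same coordinate.

We refer to the elements $(i,j)$ of $[m]^2$ as \emph{cells}, with row $i$ and column $j$. A \emph{labelling} is a map $h:[m]^2\to[r]$ which is injective on each row and on each column. Given a labelling, put
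\[
X:=\Delta_m\times\Delta_r\subset\R^{m+r}\quad\text{and}\quad V:=[m]\times\Delta_m,
\]
and for $(i,a),(j,b)\in V$ define
\begin{equation}\label{eq:family}
\begin{aligned}
p_{(i,a)}&:=\Big(e_i,\ \sum_{l=1}^ma_l\,e_{h(i,l)}\Big),\\
C_{(j,b)}&:=\{(x,z)\in X\::\:z_{h(l,j)}\geq b_l\,x_l,\ \forall\,l\in[m]\}.
\end{aligned}
\end{equation}
Each $C_{(j,b)}$ is a polytope. We have $p_{(i,a)}\in C_{(j,b)}$ exactly when $a_j\geq b_i$, and $p_{(j,b)}\in C_{(i,a)}$ exactly when $b_i\geq a_j$. So~\eqref{eq:family} is a marked family for every labelling. Our task is to choose $h$ so that it is $k$-evasive, with $k$ proportional to $m$ and $r$ only slightly larger than $m$.

A set $F\subset[m]^2$ is a \emph{staircase} if its row sections $\{j\::\:(i,j)\in F\}$ are totally ordered by inclusion. The column sections are then totally ordered as well. We need two elementary facts.
\begin{itemize}
\item[(S1)] If rows and columns are renumbered by decreasing number of cells in $F$, then $(i,j)\in F$ implies $[i]\times[j]\subset F$.
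\item[(S2)] A staircase is determined by the number of its cells in each row and in each column. Indeed, let $n_i$ be the number of rows having at least as many cells as row $i$. Then $(i,j)\in F$ if, and only if, column $j$ has at least $n_i$ cells.
\end{itemize}
From now on, $\sigma:=2^{-81}$. No attempt is made to optimize constants.

\begin{lemma}\label{lem:label}
If $r\geq4m$, then there is a labelling $h:[m]^2\to[r]$ such that
\begin{equation}\label{eq:expand}
|F\cap h^{-1}(S)|\leq33\,|S|+\frac{|F|}4
\end{equation}
for every staircase $F$ and every $S\subset[r]$ with $|S|\leq\sigma r$.
\end{lemma}
\begin{proof}
Visit the cells in a fixed order. Give each of them a label chosen uniformly at random among those not yet used in its row or its column. At least $r-2m\geq r/2$ labels are available at every step. Hence $h$ is a labelling and
\begin{equation}\label{eq:spread}
\mathbb P\big(h(E)\subset S\big)\leq\big(2|S|/r\big)^{|E|},\quad\text{for all }E\subset[m]^2\text{ and }S\subset[r].
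\end{equation}

Say that a staircase has \emph{type $f$} if it has at most $f$ cells, meets at most $f/16$ rows, and meets at most $f/16$ columns. For integers $1\leq s\leq f$ with $s\leq\sigma r$, let $\mathscr B_{s,f}$ be the event that
\[
|F'\cap h^{-1}(S)|\geq s+f/4
\]
for some staircase $F'$ of type $f$ and some $S\subset[r]$ with $|S|=s$. To estimate its probability, put $\theta:=2s/r$, so that
\[
\theta\leq2^{-80},\qquad\theta r=2s,\qquad\theta m\leq s/2.
\]
For real $t\geq0$, a set with $M$ elements has at most $\theta^{-t}(1+\theta)^M\leq\theta^{-t}e^{\theta M}$ subsets of cardinality at most $t$. Thus there are at most $\theta^{-s}e^{2s}$ choices for $S$.

In the same way, there are at most $\theta^{-f/16}e^{s/2}$ choices for the set of rows met by $F'$. The numbers of cells in these rows are determined by their partial sums, which form a subset of $[f]$, so they can be chosen in at most $2^f$ ways. The same count applies to the columns. By (S2), there are at most $4^f\theta^{-f/8}e^s$ staircases of type $f$.

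Each of them has at most $2^f$ subsets $E$. Applying~\eqref{eq:spread} to those with $|E|\geq s+f/4$, we get
\[
\mathbb P(\mathscr B_{s,f})\leq\theta^{-s}e^{2s}\cdot4^f\theta^{-f/8}e^s\cdot2^f\theta^{s+f/4}
=8^fe^{3s}\theta^{f/8}\leq\big(8e^32^{-10}\big)^f\leq4^{-f}.
\]
Since $\sum_{f\geq1}f4^{-f}=4/9<1$, we can fix a labelling for which none of these events occurs.

Now let $F$ and $S$ be as in the statement, with $f:=|F|$ and $s:=|S|$. Inequality~\eqref{eq:expand} is trivial unless $1\leq s\leq f$. Order the rows and columns as in (S1), and remove from $F$ the cells in the first $16$ rows and in the first $16$ columns. What is left is a staircase $F'$. By (S1), each row or column met by $F'$ contains more than $16$ cells of $F$. Hence $F'$ has type $f$, and $|F'\cap h^{-1}(S)|<s+f/4$. Each removed row or column contains at most $s$ cells of $h^{-1}(S)$, because $h$ is injective on it. Adding these contributions gives~\eqref{eq:expand}.
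\end{proof}

Fix a labelling as in Lemma~\ref{lem:label}, and put $\zeta:=1/(\sigma r)$. For a point $q=(x,z)\in X$, we define the \emph{price} of column $j$ as
\[
\varphi_j(q):=\min\Big\{\frac{z_{h(i,j)}}{x_i}\::\:i\in[m],\ x_i>0\Big\}.
\]
A single bid exceeding this price, placed on a minimizing index, excludes $q$ from $C_{(j,b)}$. We call column $j$ \emph{heavy} for $q$ if
\[
\sum_{i\,:\,z_{h(i,j)}>\zeta}x_i\geq\frac12.
\]
The next lemma is the key estimate. It shows that the total price of the heavy columns is bounded independently of $m$ and $r$.

\begin{lemma}\label{lem:price}
For every $q\in X$, the sum of $\varphi_j(q)$ over the columns $j$ which are heavy for $q$ is at most $132$.
\end{lemma}
\begin{proof}
Write $q=(x,z)$ and $\varphi_j=\varphi_j(q)$. Let $J$ be the set of heavy columns and $\Phi:=\sum_{j\in J}\varphi_j$. As $z\in\Delta_r$, the set $S:=\{u\in[r]\::\:z_u>\zeta\}$ has at most $1/\zeta=\sigma r$ elements. For $t>0$ put
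\[
F_t:=\{(i,j)\in[m]\times J\::\:x_i\varphi_j>t\}\quad\text{and}\quad S_t:=\{u\in S\::\:z_u>t\}.
\]
The row sections of $F_t$ increase with $x_i$, so $F_t$ is a staircase. Every cell satisfies $z_{h(i,j)}\geq x_i\varphi_j$, whence $F_t\cap h^{-1}(S)=F_t\cap h^{-1}(S_t)$. By~\eqref{eq:expand},
\[
|F_t\cap h^{-1}(S)|\leq33\,|S_t|+\frac{|F_t|}4.
\]
We integrate this inequality over $t>0$. On the right we have $\int_0^\infty|S_t|\,dt=\sum_{u\in S}z_u\leq1$ and $\int_0^\infty|F_t|\,dt=\Phi$. On the left, the definition of a heavy column gives
\[
\int_0^\infty|F_t\cap h^{-1}(S)|\,dt=\sum_{j\in J}\varphi_j\sum_{i\,:\,h(i,j)\in S}x_i\geq\frac\Phi2.
\]
Therefore $\Phi/2\leq33+\Phi/4$, that is, $\Phi\leq132$.
\end{proof}

Points for which a column is not heavy may be too expensive to exclude one at a time. The following lemma lets us exclude all of them with the same bids.

\begin{lemma}\label{lem:common}
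Let $\mathscr R\subset\R^m_+$ be a set of at most $m$ vectors, each with coordinate sum at least $1/2$. Then there is $w\in\R^m_+$ such that
\[
\sum_{i=1}^mw_i\leq10\,m\log^2(4m)\quad\text{and}\quad\max_{i\in[m]}w_i\rho_i\geq1,\ \text{ for all }\rho\in\mathscr R.
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent exponential random variables with rate $\lambda:=4\log(4m)$, and put $w_i:=\min\{1/\xi_i,4m\}$. For $\rho\in\mathscr R$, the set $I:=\{i\::\:\rho_i\geq1/(4m)\}$ satisfies $\sum_{i\in I}\rho_i\geq1/4$. If $\xi_i\leq\rho_i$ for some $i\in I$, then $w_i\rho_i\geq1$. The probability that there is no such index is
\[
\exp\Big(-\lambda\sum_{i\in I}\rho_i\Big)\leq\frac1{4m}.
\]
So the second requirement fails with probability at most $1/4$. On the other hand,
\[
\mathbb E\,w_i=\int_0^{4m}\mathbb P(\xi_i<1/t)\,dt\leq1+\int_1^{4m}\frac\lambda t\,dt\leq5\log^2(4m).
\]
By Markov's inequality, the first requirement fails with probability at most $1/2$. Hence some outcome meets both.
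\end{proof}

\subsection{The Lower Bound}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\geq2$,
\[
\frac{c\,n}{\log^2n}\leq\beta(n)\leq n+1.
\]
The lower bound is achieved with a relation having closed graph and with $X$ a product of two simplices.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{pro:upper}. For the lower bound, take an integer $k\geq1$ and put
\[
m:=400k,\qquad r:=\big\lceil20\,\sigma^{-1}m\log^2(4m)\big\rceil.
\]
Let $h$ be given by Lemma~\ref{lem:label}. We claim that the marked family~\eqref{eq:family} is $k$-evasive. Its members are subsets of $X$, so it suffices to consider $k$ points $q^\nu=(x^\nu,z^\nu)\in X$, $\nu\in[k]$.

We first choose the site. Let $H_j$ be the set of those $\nu$ such that column $j$ is heavy for $q^\nu$. By Lemma~\ref{lem:price}, $\sum_{j=1}^m\sum_{\nu\in H_j}\varphi_j(q^\nu)\leq132k$. We may thus fix a column $j$ with
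\begin{equation}\label{eq:cheap}
\sum_{\nu\in H_j}\varphi_j(q^\nu)\leq\frac{132k}m<\frac13.
\end{equation}

We next choose the bids. For $\nu\in H_j$, let $i_\nu$ be an index attaining the minimum which defines $\varphi_j(q^\nu)$. For $\nu\notin H_j$, define $\rho^\nu\in\R^m_+$ by
\[
\rho^\nu_i:=\begin{cases}x^\nu_i,&z^\nu_{h(i,j)}\leq\zeta,\\0,&\text{otherwise.}\end{cases}
\]
Since column $j$ is not heavy for $q^\nu$, the coordinates of $\rho^\nu$ add up to more than $1/2$. Apply Lemma~\ref{lem:common} to these vectors to obtain $w$, and set
\[
b':=\zeta w+\sum_{\nu\in H_j}\varphi_j(q^\nu)\,e_{i_\nu}.
\]
For every $\nu\in[k]$ there is an index $i$ such that
\begin{equation}\label{eq:beat}
x^\nu_i>0\quad\text{and}\quad b'_i\,x^\nu_i\geq z^\nu_{h(i,j)}.
\end{equation}
Indeed, for $\nu\in H_j$ take $i=i_\nu$. For $\nu\notin H_j$ take $i$ with $w_i\rho^\nu_i\geq1$. Then $x^\nu_i=\rho^\nu_i>0$ and $b'_ix^\nu_i\geq\zeta\geq z^\nu_{h(i,j)}$.

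The choice of $r$ gives $\zeta\sum_iw_i\leq1/2$. Together with~\eqref{eq:cheap}, this yields $\sum_ib'_i<1$. So there is $b\in\Delta_m$ with $b_i>b'_i$ for all $i$. By~\eqref{eq:beat}, none of the points $q^\nu$ belongs to $C_{(j,b)}$, and the claim is proved.

There is an absolute constant $A\geq1$ such that $m+r\leq Ak\log^2(k+1)$ for all $k\geq1$. Given $n\geq2$, let $k:=\lfloor n/(A\log^2(n+1))\rfloor\leq n$. If $k\geq1$, then $m+r\leq n$, so we may regard $X$ as a subset of $\R^n$. Lemma~\ref{lem:transfer} then gives
\[
\beta(n)\geq k+1\geq\frac n{A\log^2(n+1)}\geq\frac n{4A\log^2n}.
\]
These inequalities are trivial when $k=0$. The theorem follows with $c=1/(4A)$.
\end{proof}

The result also has a purely geometric form.

\begin{corollary}\label{cor:pierce}
For every marked family in $\R^n$ there is a set of at most $n+1$ points meeting all the sets $C_v$. For each $n\geq2$, there is a finite marked family of polytopes in $\R^n$ for which every such set has at least $cn/\log^2n$ points.
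\end{corollary}
\begin{proof}
If the sets $C_v$ have a common point, the first assertion is clear. Otherwise, by Theorem~\ref{thm:helly}, $C_{v_0}\cap\dots\cap C_{v_n}=\emptyset$ for some $v_0,\dots,v_n\in V$. Each $p_w$ then lies outside some $C_{v_i}$, and~\eqref{eq:marked} gives $p_{v_i}\in C_w$. For the second assertion, take the family in the proof of Theorem~\ref{thm:main} and keep the members indexed by the finite set $V_0$ from the proof of Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
Let $X\subset\R^n$ be non-empty, compact and convex. Suppose that $\psi:X\times X\to\R$ is quasimonotone, that is, $\min\{\psi(x,y),\psi(y,x)\}\leq0$ for all $x,y\in X$, and that each $\psi(y,\cdot)$ is quasiconvex and lower semicontinuous. The Minty equilibrium problem asks for $q\in X$ with $\psi(y,q)\leq0$ for all $y\in X$, and it may have no solution. However, the pairs $(y,\{x\in X\::\:\psi(y,x)\leq0\})$ form a marked family. So there is always a set $Q\subset X$ of at most $n+1$ points such that
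\[
\min_{q\in Q}\psi(y,q)\leq0,\quad\text{for all }y\in X.
\]
At least $cn/\log^2n$ points can be necessary, even if $\psi$ is continuous, convex in its second variable and zero on the diagonal. To see this, use the notation of Lemma~\ref{lem:transfer} and take
\[
\psi(y,x):=\sum_{v\in V_0}d(y,\R^n\setminus B_v)\,d(x,D_v),
\]
which is positive exactly when $y\succ x$.
\end{remark}

\begin{remark}\label{rem:compare}
\begin{enumerate}
\item Erd\H{o}s~\cite{Erdos} showed that there are tournaments with $O(k^22^k)$ vertices in which any $k$ vertices are beaten by a common vertex. Place such a tournament on the vertices of a simplex, and let $C_v$ be the face spanned by $v$ and the vertices that beat $v$. This is a $k$-evasive marked family, but the lower bound it gives for $\beta(n)$ is only of order $\log n$.
\item The upper bounds in~\cite{ABKKW,PG} rest on a bound for the VC-dimension, which is infinite for convex sets when $n\geq2$. Their argument can be combined instead with the weak $\varepsilon$-net theorem~\cite{ABFK}. This gives some bound depending only on $n$ for finite marked families, but not the bound $n+1$.
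\item Bounding non-negative entries by their sums over randomly chosen classes is the idea behind the count-min sketch of Cormode and Muthukrishnan~\cite{CM}. Deriving an $\ell_1$ estimate from an expansion property, as in Lemma~\ref{lem:price}, is in the spirit of Berinde \emph{et al.}~\cite{BGIKS}. In our setting the matrix $(x_i\varphi_j)$ has rank one and need not be sparse, which is why staircases take the place of small sets. Rescaling by independent exponential variables, as in Lemma~\ref{lem:common}, is a standard sampling device.
\end{enumerate}
\end{remark}

\section{Conclusions}

We have measured how far the existence theorem for maximal elements fails when convexity is imposed on the weak upper contour sets instead of the strict ones. A single alternative has to be replaced by an undominated set, whose size in the worst case is exactly $n+1$ (Theorem~\ref{thm:alpha}). Completeness lowers this number by at most a factor of order $\log^2n$ (Theorem~\ref{thm:main}), whereas excluding local indifference lowers it to one (Proposition~\ref{pro:normal}).

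Two questions are left open. We do not know whether $\beta(n)$ is bounded below by a constant multiple of $n$. Also, our constant $c$ is far too small to be informative in low dimension, and in the plane we only know that $\beta(2)\in\{2,3\}$.

\end{document}
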